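# A short well-posedness proof for a boundary controlled reaction-diffusion system with nonnegative initial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barthel, John and Tröltzsch established existence and uniqueness of continuous weak solutions for a two-component reaction-diffusion system on a bounded Lipschitz domain, with a bounded control acting in a monotone nonlinear boundary condition. Their argument tacitly requires nonnegative initial values. For such data, we derive their theorem from the theory of the linear heat equation by one application of the contraction principle, without their growth condition on the boundary nonlinearity. The method also works if only one initial value is nonnegative, while an example shows that existence can fail if both are negative. Short proofs follow for the existence of an optimal control (for nonnegative initial values) and for the differentiability of the control-to-state operator (if, in addition, the nonlinearity is twice continuously differentiable).

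## 1 Introduction

This note concerns the state equation of the following problem, which is problem $(P2)$ of Barthel, John and Tröltzsch [3]:

$$
\begin{aligned}
(P)\qquad \min J(u,v,c):={}&\frac{\alpha_u}{2}\|u-u_Q\|^2_{L^2(Q)}+\frac{\alpha_v}{2}\|v-v_Q\|^2_{L^2(Q)}+\frac{\alpha_{TU}}{2}\|u(T)-u_\Omega\|^2_{L^2(\Omega)}\\
&+\frac{\alpha_{TV}}{2}\|v(T)-v_\Omega\|^2_{L^2(\Omega)}+\frac{\alpha_c}{2}\|c\|^2_{L^2(\Sigma)}
\end{aligned}
$$

subject to

$$
(E)\quad\left\{
\begin{array}{rcll}
u_t-k_1\Delta u+\alpha_1u&=&-\gamma_1uv&\text{in }Q,\\
v_t-k_2\Delta v+\alpha_2v&=&-\gamma_2uv&\text{in }Q,\\
k_1\partial_\nu u+b(x,t,u)&=&c&\text{on }\Sigma,\\
k_2\partial_\nu v+\alpha v&=&0&\text{on }\Sigma,\\
(u,v)(\cdot,0)&=&(u_0,v_0)&\text{in }\Omega
\end{array}\right.
$$

and

$$c\in C_{ad}:=\{c\in L^\infty(\Sigma): c_a\le c\le c_b\text{ a.e. on }\Sigma\}.$$

Here $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain with boundary $\Gamma$, and $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The constants $T,k_1,k_2$ are positive and all other constants are nonnegative. The data are $u_0,v_0\in C(\overline\Omega)$, $u_Q,v_Q\in L^2(Q)$, $u_\Omega,v_\Omega\in L^2(\Omega)$ and $c_a\le c_b$ in $L^\infty(\Sigma)$.

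The main theorem of [3], on which the analysis of $(P)$ rests, is Theorem 3.6 there. It states that each $c\in C_{ad}$ determines exactly one weak solution of $(E)$ in $(W(0,T)\cap C(\overline Q))^2$. No sign condition on $u_0,v_0$ appears in its statement. Its proof, however, takes $(0,0)$ as a lower solution, which requires $u_0,v_0\ge0$, and without any sign condition the assertion is false (Example 3.4). We prove it for $u_0,v_0\ge0$ in Theorem 3.2. In Theorem 3.3 we show that either one of these two inequalities suffices.

The proof in [3] has three stages. Classical solutions for continuous controls are obtained by adapting a theorem of Pao [11] on upper and lower solutions. A bounded control is then approximated by continuous ones, and the limit is taken by linear regularity theory, Hölder estimates and compactness. Uniqueness comes from a separate energy estimate, completed as in Griesse and Volkwein [9].

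Other methods have been used for related systems, some of them much harder than $(E)$. Casas, Chrysafinos and Mateos [7] truncate the nonlinearity, apply Schauder's theorem, remove the truncation by a priori bounds, and prove uniqueness by Gronwall's inequality. Sharma and Morgan [13] and Disser [8] work with Schaefer's theorem. Amann and Quittner [2] build on a contraction argument in extrapolation spaces, and Bothe [5] obtains solutions in invariant rectangles from the theory of accretive operators.

Our proof writes down one map and one order interval on the whole of $[0,T]$. The pointwise inequality (5) shows that the map preserves the interval, and a weighted maximum norm makes it a contraction. This gives existence, uniqueness, continuity and the bounds together. There is no approximation, truncation, compactness argument or continuation in time. The only existence and regularity result that we quote concerns the linear heat equation with constant coefficients, a theory on which the proof in [3] also relies.

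The devices themselves are classical. Adding $\lambda$ times the unknown to both sides is the starting point of monotone iteration, see Sattinger [12] and Pao [11], and it is a familiar way to keep Picard iterates nonnegative. For invariant sets of parabolic systems we refer to Weinberger [15] and Amann [1]. The weighted norm is due to Bielecki [4]. Interior and boundary data are treated as one object as in Nittka [10], who credits this idea to Arendt. Our contribution is their combination into a direct proof for $(E)$.

Section 2 contains the linear facts, and Section 3 treats $(E)$ and $(P)$. The optimality conditions of [3] are not discussed again. The following assumption is in force throughout.

**Assumption (A).** The function $b:\overline\Sigma\times\mathbb R\to\mathbb R$ is continuous, and $b(\cdot,\cdot,0)\le c_a$ a.e. on $\Sigma$. In its last variable, $b$ is nondecreasing and has on each interval $[-R,R]$ a Lipschitz constant $L(R)$ independent of $(x,t)$.

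This is assumption (A1) of [3] without the condition $b(x,t,u)\to\pm\infty$ as $u\to\pm\infty$.

## 2 The linear problem

We use the spaces

$$W(0,T)=\{w\in L^2(0,T;H^1(\Omega)):w_t\in L^2(0,T;H^1(\Omega)^*)\},\qquad Y=W(0,T)\cap C(\overline Q).$$

Let $\mu$ be the sum of the Lebesgue measure on $Q$ and the surface measure on $\Sigma$. An element of $L^s(\mu)$ is thus a function on $Q$ together with a function on $\Sigma$. A bounded function in $W(0,T)$ has a bounded trace, and so defines an element of $L^\infty(\mu)$.

We equip $\mathbb R^2$ with the maximum norm and the componentwise order. For $\rho>0$, the norm

$$\|f\|_\rho:=\|e^{-\rho t}f\|_{L^\infty(\mu)}$$

is equivalent to the norm $\|\cdot\|_\infty$ of $L^\infty(\mu)^2$.

For $\lambda\ge0$, consider the two uncoupled equations

$$
(L)\quad\left\{
\begin{array}{rcll}
\partial_tw_i-k_i\Delta w_i+\lambda w_i&=&f_i&\text{in }Q,\\
k_i\partial_\nu w_i+\lambda w_i&=&f_i&\text{on }\Sigma,\\
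w_i(\cdot,0)&=&w_{0,i}&\text{in }\Omega,
\end{array}\right.\qquad i=1,2.
$$

**Definition 2.1.** *A weak solution of $(L)$ is a function $w\in W(0,T)^2$ with $w(0)=w_0$ such that, for $i=1,2$ and all $\varphi\in L^2(0,T;H^1(\Omega))$,*

$$\int_0^T\langle\partial_tw_i,\varphi\rangle\,dt+k_i\iint_Q\nabla w_i\cdot\nabla\varphi\,dx\,dt+\lambda\int w_i\varphi\,d\mu=\int f_i\varphi\,d\mu.\tag{1}$$

We fix the exponent $s:=N+3$.

**Theorem 2.2** ([10]). *For $f\in L^s(\mu)^2$ and $w_0\in C(\overline\Omega)^2$, problem $(L)$ has exactly one weak solution $w=:G_\lambda(f,w_0)$. It belongs to $Y^2$, and*

$$\|w\|_{Y^2}\le C\big(\|f\|_{L^s(\mu)^2}+\|w_0\|_{C(\overline\Omega)^2}\big)$$

*with $C$ independent of $f$ and $w_0$.*

See Lemma 2.8 and Theorems 2.10, 3.2 and 3.3 in the arXiv version of [10], and also Casas [6]. In [10] it is assumed that $N\ge2$. The case $N=1$ follows by passing to $\Omega\times(0,1)$, with homogeneous Neumann conditions on the two new sides.

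For bounded $w\in W(0,T)^2$, we read off from (1) that

$$w=G_0(f,w_0)\iff w=G_\lambda(f+\lambda w,w_0).\tag{2}$$

**Lemma 2.3.** *Let $\lambda\ge0$.*

*(a) If $f_i\le\tilde f_i$ and $w_{0,i}\le\tilde w_{0,i}$, then $G_\lambda(f,w_0)_i\le G_\lambda(\tilde f,\tilde w_0)_i$.*

*(b) For each $\varepsilon>0$ there is $\rho>0$ such that $\|G_\lambda(f,0)\|_\rho\le\varepsilon\|f\|_\rho$ for all $f\in L^\infty(\mu)^2$.*

*Proof.* (a) By linearity, it suffices to show that $f_i\le0$ and $w_{0,i}\le0$ imply $w_i\le0$. Insert $\varphi=\chi_{(0,\tau)}w_i^+$ in (1). By the chain rule for the positive part (see, e.g., [14]), the first term equals

$$\tfrac12\|w_i^+(\tau)\|^2_{L^2(\Omega)}-\tfrac12\|w_i^+(0)\|^2_{L^2(\Omega)}=\tfrac12\|w_i^+(\tau)\|^2_{L^2(\Omega)}.$$

The next two terms are nonnegative and the right-hand side is nonpositive. Hence $w_i^+(\tau)=0$ for all $\tau$.

(b) Let $w=G_\lambda(f,0)$ and $\tau\in(0,T]$. By uniqueness on $(0,\tau)$, the value $w(\tau)$ does not change if $f$ is replaced by $\chi_{(0,\tau)}f$. Since $|f|\le e^{\rho t}\|f\|_\rho$, Theorem 2.2 gives

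$$\max_{\overline\Omega}|w(\cdot,\tau)|\le C\|\chi_{(0,\tau)}f\|_{L^s(\mu)^2}\le C\Big(\frac{|\Omega|+|\Gamma|}{s\rho}\Big)^{1/s}e^{\rho\tau}\|f\|_\rho .$$

Divide by $e^{\rho\tau}$ and take $\rho$ large. □

## 3 The nonlinear problem

### 3.1 Existence and uniqueness of the state

Write $y=(u,v)$ and $y_0=(u_0,v_0)$. We collect all lower order terms of $(E)$ in

$$F(y):=\begin{cases}\big(-(\alpha_1+\gamma_1v)u,\ -(\alpha_2+\gamma_2u)v\big)&\text{in }Q,\\[2pt] \big(c-b(x,t,u),\ -\alpha v\big)&\text{on }\Sigma.\end{cases}$$

In this notation, [3, Definition 3.1] reads as follows.

**Definition 3.1.** *A weak solution of $(E)$ is a function $y\in(W(0,T)\cap L^\infty(Q))^2$ with $y(0)=y_0$ that satisfies (1) with $\lambda=0$ and $f=F(y)$.*

**Theorem 3.2.** *Let (A) hold and let $u_0,v_0\in C(\overline\Omega)$ be nonnegative. Then $(E)$ has exactly one weak solution for each $c\in C_{ad}$. This solution lies in $Y^2$, is nonnegative, and is bounded independently of $c$.*

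*Proof.* Whatever $\lambda\ge0$ we choose, (2) shows that the weak solutions of $(E)$ are exactly the fixed points of

$$\Phi:L^\infty(\mu)^2\to Y^2,\qquad \Phi(y):=G_\lambda\big(F(y)+\lambda y,\ y_0\big).\tag{3}$$

(i) *Uniqueness.* Let $R\ge0$. The function $y\mapsto F(y)+\lambda y$ is Lipschitz on $[-R,R]^2$, uniformly in $(x,t)$ and $c$. By Lemma 2.3(b), there is therefore a $\rho>0$ with

$$\|\Phi(y)-\Phi(z)\|_\rho\le\tfrac12\|y-z\|_\rho\qquad\text{whenever }\|y\|_\infty,\|z\|_\infty\le R.\tag{4}$$

Any two fixed points have a common bound $R$, so they coincide.

(ii) *Existence.* Put $g:=0$ in $Q$ and $g:=(c_b-b(\cdot,\cdot,0),\,0)$ on $\Sigma$. Then $g\ge0$, and hence $\tilde y:=G_0(g,y_0)\ge0$ by Lemma 2.3(a). Define

$$K:=\{y\in C(\overline Q)^2:0\le y\le\tilde y\},\qquad M:=\|\tilde y\|_\infty,$$

and choose $\lambda:=\alpha+\alpha_1+\alpha_2+(\gamma_1+\gamma_2)M+L(M)$. We claim that

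$$-\lambda y\le F(y)\le g\qquad\text{for all }y\in K.\tag{5}$$

For the first component on $\Sigma$, this follows from (A):

$$-L(M)u\le b(x,t,0)-b(x,t,u)\le c-b(x,t,u)\le c_b-b(x,t,0).$$

Each of the other three entries of $F$ has the form $F_i(y)=-ay_i$ with $0\le a\le\lambda$. This proves (5).

For $y\in K$ we thus have $0\le F(y)+\lambda y\le g+\lambda\tilde y$. Lemma 2.3(a) and (2) yield

$$0\le\Phi(y)\le G_\lambda(g+\lambda\tilde y,\ y_0)=\tilde y.$$

So $\Phi$ maps the nonempty closed set $K\subset C(\overline Q)^2$ into itself, and it is a contraction there by (4) with $R=M$. By Banach's theorem, it has a fixed point $y\in K$, and $y=\Phi(y)\in Y^2$. Finally, $K$ does not depend on $c$. □

This completes the proof of the main theorem. The remaining results are supplements to it.

### 3.2 The sign of the initial values

Part (i) of the proof uses no sign condition. To admit more general data, we only have to change the set $K$.

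**Theorem 3.3.** *Let (A) hold and $u_0,v_0\in C(\overline\Omega)$. Suppose that either $u_0\ge0$ and $c\in C_{ad}$, or $v_0\ge0$ and $c\in L^\infty(\Sigma)$. Then $(E)$ has exactly one weak solution, and it lies in $Y^2$.*

*Proof.* Let $(j,i)=(1,2)$ in the first case and $(j,i)=(2,1)$ in the second. In both cases, $y_{0,j}\ge0$ and $F_j(0)\ge0$. For $n=1,2$ we write $F_n(y)=F_n(0)-a_n(y)y_n$, where

$$(a_1,a_2)=(\alpha_1+\gamma_1v,\ \alpha_2+\gamma_2u)\ \text{ in }Q,\qquad (a_1,a_2)=\Big(\frac{b(x,t,u)-b(x,t,0)}{u},\ \alpha\Big)\ \text{ on }\Sigma,$$

and the quotient is read as $0$ if $u=0$. Put

$$g:=(|F_1(0)|,|F_2(0)|),\qquad h:=G_0\big(g,(|u_0|,|v_0|)\big)\ge0,\qquad\beta:=\gamma_j\|h_i\|_\infty,$$

$$K:=\{y\in C(\overline Q)^2:\ |y_i|\le h_i,\ \ 0\le y_j\le e^{\beta t}h_j\}.$$

Let $\lambda\ge0$ be an upper bound for $a_1$ and $a_2$ on $K$. For $y\in K$ we have $a_i(y)\ge0$ and $a_j(y)\ge-\beta\chi_Q$. Therefore

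$$|F_i(y)+\lambda y_i|\le g_i+\lambda h_i,\qquad 0\le F_j(y)+\lambda y_j\le e^{\beta t}\big(g_j+(\lambda+\beta\chi_Q)h_j\big).$$

The two upper bounds are the right-hand sides with which $h_i$ and $e^{\beta t}h_j$ solve $(L)$, and the initial values of these functions are $|y_{0,i}|$ and $y_{0,j}$. Lemma 2.3(a) gives $\Phi(K)\subset K$, and (4) provides a fixed point as before. □

**Example 3.4.** If both initial values are negative, there may be no solution. Take

$$\Omega=(-\tfrac\pi4,\tfrac\pi4),\quad T=1,\quad k_1=k_2=\gamma_1=\gamma_2=\alpha=1,\quad\alpha_1=\alpha_2=0,$$

$$b(x,t,u)=u,\quad c_a=c=c_b=0,\quad u_0=v_0=-2.$$

These data satisfy (A), and also (A1) of [3].

Suppose that $(u,v)$ is a weak solution. The difference $u-v$ solves the heat equation with a homogeneous Robin condition and zero initial value, so $u=v$. The function $\psi(x)=\cos(x)/\sqrt2$ is positive on $\Omega$, has integral $1$, and satisfies $-\psi''=\psi$ in $\Omega$ and $\partial_\nu\psi+\psi=0$ on $\Gamma$.

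Following Kaplan's classical eigenfunction argument, we test the equation for $u$ with $\psi$. By Jensen's inequality, the absolutely continuous function $\eta(t):=-\int_\Omega u(x,t)\psi(x)\,dx$ obeys

$$\eta'=\int_\Omega u^2\psi\,dx-\eta\ \ge\ \eta^2-\eta,\qquad\eta(0)=2.$$

Since $\eta$ increases as long as $\eta>1$, we have $\eta\ge2$ on $[0,1]$. Then $(1/\eta)'\le-1+1/\eta\le-\frac12$, which leads to the contradiction $1/\eta(1)\le0$.

### 3.3 Consequences for the control problem

We now write $F_c$ and $\Phi_c$ to show the dependence on the control, and we denote the solution of $(E)$ by $S(c)$. The next two results correspond to Theorems 3.8 and 3.10 of [3].

**Theorem 3.5.** *Under the assumptions of Theorem 3.2, problem $(P)$ has an optimal control.*

*Proof.* The set $C_{ad}$ is bounded, closed and convex in $L^s(\Sigma)$. Hence there is a minimizing sequence with $c_n\rightharpoonup\bar c\in C_{ad}$ in $L^s(\Sigma)$. In the proof of Theorem 3.2, the objects $K$, $M$, $\lambda$ and $\rho$ are the same for all $c\in C_{ad}$. By (4), the iterates $\Phi_c^m(0)\in K$ satisfy

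$$\|S(c)-\Phi_c^m(0)\|_\rho\le2^{-m}M\qquad\text{for all }c\in C_{ad},\ m\ge0.\tag{6}$$

We show by induction on $m$ that $z_n:=\Phi_{c_n}^m(0)$ converges to $z:=\Phi_{\bar c}^m(0)$ at every point of $\overline Q$. This is trivial for $m=0$. If it holds for $m$, then dominated convergence and $c_n\rightharpoonup\bar c$ give

$$F_{c_n}(z_n)+\lambda z_n\rightharpoonup F_{\bar c}(z)+\lambda z\quad\text{in }L^s(\mu)^2.$$

For each $(x,t)\in\overline Q$, the map $f\mapsto G_\lambda(f,y_0)(x,t)\in\mathbb R^2$ is affine and continuous on $L^s(\mu)^2$ by Theorem 2.2, and hence weakly continuous. This proves the claim for $m+1$.

As (6) is uniform in $c$, it follows that $S(c_n)\to S(\bar c)$ at every point of $\overline Q$, including those with $t=T$. The four tracking terms of $J$ converge by dominated convergence, and the last term is weakly lower semicontinuous. Thus $\bar c$ is optimal. □

**Theorem 3.6.** *Let (A) hold and let $u_0,v_0\in C(\overline\Omega)$ with $v_0\ge0$. Suppose that $b_u$ and $b_{uu}$ exist and are continuous on $\overline\Sigma\times\mathbb R$. Then $S:L^\infty(\Sigma)\to Y^2$ is of class $C^2$.*

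*Proof.* By Theorem 3.3, $S$ is defined on all of $L^\infty(\Sigma)$. As in [3], we use the implicit function theorem. The map $(y,c)\mapsto F_c(y)$ is of class $C^2$ from $C(\overline Q)^2\times L^\infty(\Sigma)$ to $L^\infty(\mu)^2$, because $b_u$ and $b_{uu}$ are uniformly continuous on bounded sets. Hence

$$H(y,c):=y-G_0(F_c(y),y_0)$$

is of class $C^2$ with values in $C(\overline Q)^2$. It vanishes exactly when $y=S(c)$, and

$$H_y(y,c)z=z-G_0(F_c'(y)z,0).$$

The matrix function $F_c'(y)$ is bounded. By Lemma 2.3(b), the operator $z\mapsto G_0(F_c'(y)z,0)$ has norm at most $\frac12$ with respect to a suitable $\|\cdot\|_\rho$. So $H_y(y,c)$ is invertible by the Neumann series, and $S$ is of class $C^2$ into $C(\overline Q)^2$. The identity $S(c)=G_0(F_c(S(c)),y_0)$ and Theorem 2.2 show that it is of class $C^2$ into $Y^2$. □
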